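\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dom}{dom}

\title{\LARGE \bf On Approximate Information States for Finite Uncertain Systems\\ with Additive Costs: A Short Proof of the Performance Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit worst-case control of a partially observed system with finite feasible sets, a finite horizon, and additive costs. Dave, Venkatesh, and Malikopoulos bounded the value error and the performance loss of a dynamic program (DP) built on an approximate information state. We prove their bounds, with constants no larger than theirs, by following one number along a path of memories: the largest cost accrued so far plus the approximate value. Their optimality theorems are the zero-error case of this argument. Conditioning on a function of the memory can only enlarge a conditional range, so one side of our estimate needs no Lipschitz constant. A three-state example attains both sides.
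\end{abstract}

\section{Introduction}

A controller that must guarantee its cost against every disturbance, while seeing the state only through noise, may have to use everything it has observed. A dynamic program (DP) over this growing memory is rarely practical, so the memory is replaced by a summary. The classical exact summaries are the set of possible states \cite{BR} and, for additive costs, the maximum cost-to-come \cite{JBE,Bernhard}. Inexact summaries with performance guarantees, called approximate information states, have been studied for stochastic systems \cite{SSSM}. In the worst-case setting, they have been studied for terminal costs \cite{DVMterminal}, instantaneous costs \cite{DVMinstant}, and observable discounted costs \cite{DFVM}.

Dave, Venkatesh, and Malikopoulos \cite{DVM} treated additive costs that the agent need not observe. Their main result \cite[Theorems 3--4]{DVM} states that the approximate DP computes the optimal value up to an explicit error $\alpha_t$, and that its strategy loses at most $2\alpha_t$. Their argument starts from the known optimality of a terminal cost DP and two lemmas on cost distributions. It then compares value functions in pairs, with a backward induction for each pair: terminal cost with additive cost, optimal with approximate, and predicted with achieved. A fourth induction handles exact information states. The bounds in \cite{DVMterminal,DVMinstant} are also proved by pairwise inductions, and we know of no shorter published proof for additive costs.

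We replace these comparisons with one potential, the largest accrued cost plus the approximate value. It starts at the approximate value and ends at the worst total cost consistent with the final memory. Under the approximate strategy, \emph{no} observation raises it by much. Under an arbitrary strategy, \emph{some} observation keeps it from falling by much.

The ingredients have precedents. Treating the observation as the opponent's move, with the cost-to-come as payoff, is standard in minimax control \cite{JBE,Bernhard}. Our potential acts as a storage function in the sense of \cite{JB}. The closest argument we know is \cite[Theorem 6]{Kjellqvist}, which gives an upper bound using an exact information state. Summing Bellman residuals along a trajectory is common in reinforcement learning \cite{FR}, including its max-plus version \cite{Tropical}. Symbolic control obtains upper bounds from enlarged successor sets \cite{RR}. Finally, our nearest-point estimate is the one behind \cite[Lemma 2]{DVM}, and we prove it again. No result from these works is assumed.

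This paper contributes (1) a short proof of a two-sided bound for finite systems (Theorem \ref{thm}), which contains all four theorems of \cite{DVM} (Corollary \ref{cor}), and (2) a sharper constant in the performance loss, together with an example that attains it.

Section \ref{sec:model} sets up the model. Section \ref{sec:dp} writes the cost of a strategy as a maximum over paths. Section \ref{sec:ais} states the bounds, Section \ref{sec:example} gives the example, and Section \ref{sec:end} concludes. The main proof is in Appendix A.

\section{Model}\label{sec:model}

\subsection{Notation and Preliminaries}

As in \cite{Nair}, an uncertain variable is a function on a sample space $\Omega$ that carries no probability measure. A maximum over the empty set is $-\infty$. For a function $r$ with values in $\mathbb{R}\cup\{-\infty\}$, we write $\dom r$ for the set where it is finite. The Hausdorff distance $\mathcal{H}$ between two nonempty finite subsets of a metric space is the least $\epsilon$ such that every point of either set lies within $\epsilon$ of the other set.

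\subsection{Problem Formulation}

Over times $t=0,\dots,T$, the state and observation obey
\[
X_{t+1}=f_t(X_t,U_t,W_t),\qquad Y_t=h_t(X_t,N_t),
\]
where $U_t$ is the action, $W_t$ the disturbance, and $N_t$ the noise. We take $\Omega$ to be the nonempty set of admissible inputs $\omega=(x_0,w_{0:T-1},n_{0:T})$. A strategy $g=(g_0,\dots,g_T)$ chooses $U_t=g_t(M_t)$ from the memory $M_t=(Y_{0:t},U_{0:t-1})$. The accrued cost is $A_t:=\sum_{s<t}c_s(X_s,U_s)$, with real stage costs $c_s$.

\begin{problem}\label{prob}
Minimize $\mathcal{J}(g):=\max_{\omega\in\Omega}A_{T+1}$ over all strategies $g$.
\end{problem}

\begin{assumption}\label{ass}
The feasible sets $\mathcal{X},\mathcal{U},\mathcal{Y},\mathcal{W},\mathcal{N}$ are finite and nonempty, and $\mathcal{X}$ is a metric space.
\end{assumption}

Assumption \ref{ass} holds throughout. In \cite{DVM}, the inputs are also independent, so that $\Omega$ is a product set. We do not need this.

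For a memory $m$, let $\Omega(m)$ be the set of inputs that produce the observations in $m$ when the actions in $m$ are applied. Let $\mathcal{M}_t$ be the set of memories at time $t$ with $\Omega(m)\neq\emptyset$; conditioning is defined only for these. We append a final memory $M_{T+1}:=(M_T,U_T)$, so that time $T$ needs no separate treatment. A similar device is used in \cite{DVMinstant}.

Once $m\in\mathcal{M}_t$ and $u\in\mathcal{U}$ are fixed, $X_t$, $A_t$, $A_{t+1}$, and $M_{t+1}$ are functions on $\Omega(m)$. We call the values of $M_{t+1}$ the \emph{successors} of $(m,u)$ and denote their set by $\mathcal{C}(m,u)$. A successor records $m$ and $u$, so the sets $\Omega(m')$, $m'\in\mathcal{C}(m,u)$, partition $\Omega(m)$. The largest accrued cost consistent with $m\in\mathcal{M}_t$ is
\[
a(m):=\max_{\omega\in\Omega(m)}A_t,\qquad t=0,\dots,T+1.
\]

\section{Dynamic Programs and Paths of Memories}\label{sec:dp}

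In this section, we recall the accrued distributions and memory-based recursions of \cite{DVM}, and rewrite the recursions in terms of $a(\cdot)$.

\subsection{Accrued Distributions}

\begin{definition}\label{def:r}
Let $\sigma$ be a map on $\mathcal{M}_{t+1}$ and let $Z=(X_t,\sigma(M_{t+1}))$. Given $m\in\mathcal{M}_t$ and $u\in\mathcal{U}$, the \emph{accrued distribution} of $Z$ is
\begin{equation}\label{eq:r}
r_t(z|m,u):=\max_{\omega\in\Omega(m):\,Z=z}A_t-\max_{\omega\in\Omega(m)}A_t .
\end{equation}
\end{definition}

This is \cite[Definition 3]{DVM} with its indicator functions written as constraints. The next identity combines the change of variables in \cite[Lemma 1]{DVM} with the normalization in \cite[Appendix A]{DVM}. It comes from computing one maximum in two ways.

\begin{lemma}\label{lem}
In the setting of Definition \ref{def:r}, every real function $v$ on the range of $\sigma$ satisfies
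\begin{multline}\label{eq:two}
a(m)+\max_{x,\pi'}\big(c_t(x,u)+v(\pi')+r_t(x,\pi'|m,u)\big)\\
=\max_{m'\in\mathcal{C}(m,u)}\big(a(m')+v(\sigma(m'))\big).
\end{multline}
\end{lemma}

\begin{proof}
Maximize $A_{t+1}+v(\sigma(M_{t+1}))$ over $\Omega(m)$. Grouping the inputs by the value of $Z$ gives the left side, because $A_{t+1}=A_t+c_t(X_t,u)$. Grouping them by the value of $M_{t+1}$ gives the right side.
\end{proof}

\subsection{Memory-Based Dynamic Program}

For a real function $v$ on $\mathcal{M}_{t+1}$, put
\[
[B_tv](m,u):=\max_{x,m'}\big(c_t(x,u)+v(m')+r_t(x,m'|m,u)\big).
\]
The specialized DP of \cite{DVM} and the recursion that evaluates a strategy $g$ are
\begin{align}
Q_t&:=B_tV_{t+1}, & V_t(m)&:=\min_{u}Q_t(m,u),\label{eq:Q}\\
\Theta^g_t&:=B_t\Lambda^g_{t+1}, & \Lambda^g_t(m)&:=\Theta^g_t(m,g_t(m)),\label{eq:Theta}
\end{align}
with $V_{T+1}=\Lambda^g_{T+1}=0$. Let $g^*_t(m)$ be any minimizer in \eqref{eq:Q}. For $g=g^*$ the two recursions coincide, so $Q_t=\Theta^{g^*}_t$. The optimality of $g^*$ will be part of our conclusion.

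With $\sigma$ the identity, Lemma \ref{lem} reads
\begin{equation}\label{eq:shift}
a(m)+\Theta^g_t(m,u)=\max_{m'\in\mathcal{C}(m,u)}\big(a(m')+\Lambda^g_{t+1}(m')\big).
\end{equation}
Call $m_{t+1},\dots,m_{T+1}$ a \emph{$g$-path from $(m,u)$} if $m_{t+1}\in\mathcal{C}(m,u)$ and $m_{s+1}\in\mathcal{C}(m_s,g_s(m_s))$ for $t<s\le T$. Substituting \eqref{eq:shift} into itself until time $T+1$ gives
\begin{equation}\label{eq:path}
a(m)+\Theta^g_t(m,u)=\max_{g\text{-paths from }(m,u)}a(m_{T+1}).
\end{equation}
The sets $\Omega(m_{T+1})$ at the ends of these paths partition $\Omega(m)$. Hence \eqref{eq:path} is the worst total cost when the agent holds $m$, plays $u$, and then follows $g$. Since $a=0$ at time $0$,
\begin{equation}\label{eq:J}
\mathcal{J}(g)=\max_{m\in\mathcal{M}_0}\Lambda^g_0(m).
\end{equation}

\section{Approximate Information States}\label{sec:ais}

In this section, we recall the approximation scheme of \cite{DVM} and state the bounds.

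Let $\sigma_t$ map $\mathcal{M}_t$ onto a finite metric space $\mathcal{P}_t$, where $\mathcal{P}_{T+1}$ is a single point. For $t<T$, give $\mathcal{X}\times\mathcal{P}_{t+1}$ any metric that dominates both coordinate distances, such as their maximum or their sum. For $t=T$, identify this product with $\mathcal{X}$.

From now on, $r_t(\cdot|m,u)$ is the accrued distribution of $(X_t,\sigma_{t+1}(M_{t+1}))$. Its distribution $r_t(\cdot|\pi,u)$ given $\pi\in\mathcal{P}_t$ is obtained by letting both maxima in \eqref{eq:r} also run over all $m\in\mathcal{M}_t$ with $\sigma_t(m)=\pi$. In particular,
\begin{equation}\label{eq:nest}
\dom r_t(\cdot|m,u)\subseteq\dom r_t(\cdot|\sigma_t(m),u).
\end{equation}

\begin{definition}[{\cite[Definition 5]{DVM}}]\label{def:R}
Let $r,q$ be functions from a finite metric space to $\mathbb{R}\cup\{-\infty\}$, neither identically $-\infty$. Let $\psi^r(z)$ and $\psi^q(z)$ be points nearest to $z$ in $\dom r$ and $\dom q$, with ties broken in any fixed way. The \emph{distance} $\mathcal{R}(r,q)$ is the larger of $\mathcal{H}(\dom r,\dom q)$ and
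\[
\max_{z\in\dom r\,\cup\,\dom q}\big|r(\psi^r(z))-q(\psi^q(z))\big|.
\]
\end{definition}

\begin{definition}[{\cite[Definitions 4 and 6]{DVM}}]\label{def:ais}
We call $\sigma_t(M_t)$ an \emph{approximate information state} with errors $\epsilon_0,\dots,\epsilon_T$ if
\begin{equation}\label{eq:ais}
\mathcal{R}\big(r_t(\cdot|m,u),\,r_t(\cdot|\sigma_t(m),u)\big)\le\epsilon_t
\end{equation}
for all $t\le T$, $m\in\mathcal{M}_t$, and $u\in\mathcal{U}$. It is an \emph{information state} if these two distributions are always equal.
\end{definition}

The approximate DP starts from $\hat V_{T+1}=0$ and sets
\begin{align}
\phi_{t,u}(x,\pi')&:=c_t(x,u)+\hat V_{t+1}(\pi'),\nonumber\\
\hat Q_t(\pi,u)&:=\max_z\big(\phi_{t,u}(z)+r_t(z|\pi,u)\big),\label{eq:Qhat}\\
\hat V_t(\pi)&:=\min_u\hat Q_t(\pi,u).\nonumber
\end{align}
The approximate strategy takes $\hat g_t(m)$ to be any minimizer of $\hat Q_t(\sigma_t(m),\cdot)$.

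Let $L_{c_t}$ be a Lipschitz constant of $c_t(\cdot,u)$ valid for all $u$, and let $L_{\hat V_{t+1}}$ be one of $\hat V_{t+1}$, with $L_{\hat V_{T+1}}=0$. Then $\phi_{t,u}$ has Lipschitz constant $K_t:=L_{c_t}+L_{\hat V_{t+1}}$. Our bounds use
\[
\beta_t:=\sum_{s=t}^T\epsilon_s,\qquad \gamma_t:=\sum_{s=t}^T(K_s+1)\,\epsilon_s .
\]

\begin{theorem}\label{thm}
Under Assumption \ref{ass}, let $\sigma_t(M_t)$ be an approximate information state with errors $\epsilon_0,\dots,\epsilon_T$. For all $t\le T$, $m\in\mathcal{M}_t$, and $u\in\mathcal{U}$, with $\pi=\sigma_t(m)$,
\begin{gather}
\begin{split}
\hat Q_t(\pi,u)-\gamma_t&\le Q_t(m,u)\\
&\le\Theta^{\hat g}_t(m,u)\le\hat Q_t(\pi,u)+\beta_t,
\end{split}\label{eq:mainQ}\\
\hat V_t(\pi)-\gamma_t\le V_t(m)\le\Lambda^{\hat g}_t(m)\le\hat V_t(\pi)+\beta_t.\label{eq:mainV}
\end{gather}
Moreover, $g^*$ solves Problem \ref{prob}, and
\[
\mathcal{J}(\hat g)\le\mathcal{J}(g^*)+\beta_0+\gamma_0 .
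\]
\end{theorem}

\begin{proof}
The argument is given in Appendix A.
\end{proof}

Next, we recover the statements of \cite{DVM}. The constants there are $\alpha_T=(L_{c_T}+1)\epsilon_T$ and
\[
\alpha_t=\alpha_{t+1}+\big(2\max\{L_{c_t},L_{\hat V_{t+1}}\}+1\big)\epsilon_t .
\]
In our notation, the terminal cost DP of \cite{DVM} is $Q^{\rm tm}_t(m,u)=\max_{m'\in\mathcal{C}(m,u)}V^{\rm tm}_{t+1}(m')$ and $V^{\rm tm}_t(m)=\min_uQ^{\rm tm}_t(m,u)$, with $V^{\rm tm}_{T+1}=a$.

\begin{corollary}[{\cite[Theorems 1--4]{DVM}}]\label{cor}
Under Assumption \ref{ass}, the following hold for all $t\le T$, $m\in\mathcal{M}_t$, and $u\in\mathcal{U}$, where $\hat Q_t$ and $\hat V_t$ are evaluated at $\sigma_t(m)$.
\begin{enumerate}
\item $Q^{\rm tm}_t=Q_t+a$, $V^{\rm tm}_t=V_t+a$, and $g^*$ is optimal.
\item For an information state, $Q_t=\hat Q_t$, $V_t=\hat V_t$, and $\hat g$ is optimal.
\item For an approximate information state, $|Q_t-\hat Q_t|\le\alpha_t$ and $|V_t-\hat V_t|\le\alpha_t$.
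\item For an approximate information state, $|Q_t-\Theta^{\hat g}_t|\le2\alpha_t$ and $|V_t-\Lambda^{\hat g}_t|\le2\alpha_t$.
\end{enumerate}
\end{corollary}

\begin{proof}
The deduction is given in Appendix B.
\end{proof}

\begin{remark}\label{rem}
Two conventions are implicit in \cite{DVM}: the product metric, and the set of memories pooled when conditioning on $\pi$. Corollary \ref{cor} does not depend on how we fixed them. The choice of metric matters only through the Lipschitz constant of $\phi_{t,u}$, and the constant used for this function in \cite[Appendix E]{DVM} may serve as $K_t$. The pooling matters only through \eqref{eq:nest}. If $r_t(\cdot|\pi,u)$ is replaced by any function satisfying \eqref{eq:ais}, then the nearest-point estimate in Appendix A applies in both directions, because $\mathcal{R}$ is symmetric. Theorem \ref{thm} then holds with $\gamma_t$ in place of $\beta_t$, which still yields Corollary \ref{cor}.
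\end{remark}

\section{Numerical Example}\label{sec:example}

We give a system that attains both outer bounds in \eqref{eq:mainV} at once. Let $T=1$, $\mathcal{U}=\{0,1\}$, and $\mathcal{X}=\{0,1,2\}$ with the usual distance. The initial state is arbitrary, there is no disturbance, and the observation is constant. At time $0$, action $0$ gives $X_1=\max\{X_0,1\}$ and action $1$ gives $X_1=X_0$. Listed by state, the costs are
\begin{align*}
c_0(\cdot,0)&=(0,0,1), & c_0(\cdot,1)&=(2,2,1),\\
c_1(\cdot,0)&=(1,2,3), & c_1(\cdot,1)&=(2,1,0).
\end{align*}

Let every $\sigma_t$ be constant. There is one memory at time $0$, so $\epsilon_0=0$. At time $1$, the accrued distribution is $(-\infty,-1,0)$ after action $0$ and $(0,0,-1)$ after action $1$. Pooling the two memories gives $(0,0,-1)$. Thus $\epsilon_1=1$ and $K_1=1$, so $\beta_0=1$ and $\gamma_0=\alpha_0=2$.

The approximate DP gives $\hat Q_1=2$ for both actions. It then gives $\hat Q_0=3$ for action $0$ and $\hat Q_0=4$ for action $1$. Hence $\hat V_0=3$ and, if the tie is broken toward $0$, the strategy $\hat g$ plays $(0,0)$. The action sequences $(0,0)$, $(0,1)$, $(1,0)$, $(1,1)$ have worst-case costs $4,1,4,4$, respectively. Therefore
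\[
V_0=1=\hat V_0-\gamma_0,\qquad \Lambda^{\hat g}_0=4=\hat V_0+\beta_0 .
\]
The loss equals $\beta_0+\gamma_0=3$, while the bound of \cite{DVM} is $2\alpha_0=4$.

\section{Conclusion}\label{sec:end}

For finite systems over a finite horizon, we derived the exact and approximate information state theorems of \cite{DVM} from one regrouped maximum and one estimate summed along a path. The lower bound holds for all strategies at once, so it also proves the optimality of the memory-based DP. The upper bound applies directly to the cost achieved by the approximate strategy and involves only the sum of the errors $\epsilon_t$. Whether the same potential gives useful bounds for unobserved discounted costs over an infinite horizon is left for future study.

\section*{Appendix A - Proof of Theorem 1}

Define the potential of a memory $m\in\mathcal{M}_t$ by
\[
F(m):=a(m)+\hat V_t(\sigma_t(m)),
\]
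so that $F=a$ at time $T+1$.

\emph{1) One step.} We claim that, for all $t\le T$, $m\in\mathcal{M}_t$, and $u\in\mathcal{U}$, with $\pi=\sigma_t(m)$,
\begin{multline}\label{eq:step}
-(K_t+1)\epsilon_t\\
\le\max_{m'\in\mathcal{C}(m,u)}F(m')-a(m)-\hat Q_t(\pi,u)\le\epsilon_t .
\end{multline}
Write $r=r_t(\cdot|m,u)$, $q=r_t(\cdot|\pi,u)$, and $\phi=\phi_{t,u}$. By \eqref{eq:two} and \eqref{eq:Qhat}, the middle expression equals
\[
\max(\phi+r)-\max(\phi+q).
\]
By \eqref{eq:nest}, each point of $\dom r$ is its own nearest point in both domains. So \eqref{eq:ais} gives $r\le q+\epsilon_t$, which proves the upper bound. For the lower bound, let $z$ maximize $\phi+q$ and put $z'=\psi^r(z)$. By \eqref{eq:ais}, $z'$ is within $\epsilon_t$ of $z$ and $r(z')\ge q(z)-\epsilon_t$. Hence
\[
\phi(z')+r(z')\ge\phi(z)+q(z)-(K_t+1)\epsilon_t .
\]

\emph{2) Summing along a path.} On \emph{every} $\hat g$-path from $(m,u)$, the upper bound in \eqref{eq:step} gives
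\begin{align*}
F(m_{t+1})&\le a(m)+\hat Q_t(\pi,u)+\epsilon_t,\\
F(m_{s+1})&\le F(m_s)+\epsilon_s,\qquad t<s\le T,
\end{align*}
because $\hat Q_s=\hat V_s$ at the actions of $\hat g$. Adding these inequalities and using \eqref{eq:path},
\begin{equation}\label{eq:up}
\Theta^{\hat g}_t(m,u)\le\hat Q_t(\pi,u)+\beta_t .
\end{equation}

For an arbitrary strategy $g$, take a $g$-path from $(m,u)$ that always moves to a successor of largest potential. The lower bound in \eqref{eq:step} gives
\begin{align*}
F(m_{t+1})&\ge a(m)+\hat Q_t(\pi,u)-(K_t+1)\epsilon_t,\\
F(m_{s+1})&\ge F(m_s)-(K_s+1)\epsilon_s,\qquad t<s\le T,
\end{align*}
because $\hat Q_s\ge\hat V_s$ at every action. Adding and using \eqref{eq:path} again,
\begin{equation}\label{eq:low}
\Theta^g_t(m,u)\ge\hat Q_t(\pi,u)-\gamma_t\quad\text{for every }g.
\end{equation}

\emph{3) Conclusion.} The memory itself, with the discrete metric, satisfies Definition \ref{def:ais} with zero errors, and its approximate DP is \eqref{eq:Q}. In that case \eqref{eq:low} says that $Q_t\le\Theta^g_t$ for every $g$. Therefore $V_t\le\Lambda^g_t$ for every $g$, and $g^*$ is optimal by \eqref{eq:J}. Taking $g=\hat g$ gives the middle inequalities of \eqref{eq:mainQ} and \eqref{eq:mainV}.

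For the given $\sigma_t$, the first inequality of \eqref{eq:mainQ} is \eqref{eq:low} with $g=g^*$, and the last is \eqref{eq:up}. Minimizing the first over $u$ and evaluating the last at $u=\hat g_t(m)$ completes \eqref{eq:mainV}. The bound on $\mathcal{J}(\hat g)$ follows from \eqref{eq:mainV} at $t=0$ and \eqref{eq:J}. \hfill$\square$

\section*{Appendix B - Proof of Corollary 1}

By \eqref{eq:shift} with $g=g^*$ and by \eqref{eq:Q}, the functions $Q_t+a$ and $V_t+a$ satisfy the recursion that defines $Q^{\rm tm}_t$ and $V^{\rm tm}_t$, with the same final value $a$. Together with the optimality of $g^*$ in Theorem \ref{thm}, this proves part 1. Part 2 is Theorem \ref{thm} with zero errors and any metric on $\mathcal{P}_t$. Parts 3 and 4 follow from \eqref{eq:mainQ} and \eqref{eq:mainV}, because $\beta_t\le\gamma_t\le\alpha_t$. \hfill$\square$

\end{document}
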